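# Lower Bounds for Hierarchical Classification with Unknown Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The H-RLS algorithm of Cesa-Bianchi, Gentile and Zaniboni never reads the cost coefficients of the H-loss, and its regret bound remains valid when these coefficients change from round to round. We determine the best guarantee of this kind in the same linear noise model, up to a factor $O(\log^2T)$, on every taxonomy with at least one edge.

In dimension $d\ge3$, with a small margin $\Delta$ and a long horizon $T$, H-RLS guarantees regret $\tilde O(d/\Delta^2)$ per unit of cost. The optimal rate is $\min\{d/\Delta,\Delta^{-4}\}$ if the instances are fixed in advance, and $\min\{d^2/\Delta,\,d/\Delta^{3/2},\,\Delta^{-4}\}$ if they may depend on past labels. Without a margin, the two rates are $\min\{\sqrt{dT},T^{4/5}\}$ and $\min\{d\sqrt T,\,d^{2/5}T^{3/5},\,T^{4/5}\}$. The lower bounds apply to all learners. The matching learners know $T$ and $\Delta$, and are not always efficient. The exponent $3/2$ is also necessary for costs that are constant in time, provided the parameter vectors may have norm up to 5.

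**Keywords:** hierarchical classification, H-loss, online learning, minimax regret, lower bounds, adaptive instances.

## 1. Introduction

This paper concerns on-line classification in a taxonomy when the learner is not told what its mistakes cost. Cesa-Bianchi, Gentile and Zaniboni (2006), henceforth CGZ, introduced the H-RLS algorithm, which trains a least squares classifier at each node. They compared its H-loss with that of the top-down classifier built on the true parameters. If node $i$ has cost $c_i$ and margin $\Delta_i$, their Theorem 2 and Remark 5 bound the regret by

$$O\Big(\sum_i \frac{d\log T}{\Delta_i^2}\sum_{k\in\mathrm{SUB}(i)}c_k\Big),\tag{1}$$

where $\mathrm{SUB}(i)$ is the subtree rooted at $i$.

The algorithm does not use the costs. Moreover, the proof bounds the regret of each node in each round by a nonnegative quantity. A single run therefore satisfies (1) for all schedules of costs $c_{i,t}\in[0,c_i]$ at once. This is useful, for instance, when one classified news stream serves readers whose interests differ and change. We ask how far this guarantee can be improved.

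The hierarchy makes the two kinds of error at a node unequal. Rejecting an instance of margin $\Delta$ adds $\Delta$ to the regret of that node. Accepting an instance of margin $-\Delta$ also exposes its children to a constant loss that the reference classifier avoids. A learner ignorant of the costs must control both effects. Our contributions are the following.

1. We find the minimax regret per unit of cost, up to logarithmic factors, for instances fixed in advance and for instances that may depend on earlier labels (Theorem 1). Among bounds linear in $d$ and polylogarithmic in $T$, the best exponent of $1/\Delta$ is $1$ in the first case and $3/2$ in the second. The rates are the same on all taxonomies with an edge.

2. For adaptive instances we find the trade-off between a root and its child (Theorem 2). In the range of that theorem, a learner that is nearly optimal at the root must pass regret nearly $d/\Delta^2$ to the child, as in (1).

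3. For constant costs, we show that the exponent $3/2$ remains necessary in a slightly larger model that permits noiseless categories (Theorem 11).

Some of our upper bounds follow from known tools. Fixed-design confidence intervals (Cesa-Bianchi et al., 2009) lead to $d/\Delta$. For adaptive instances, least squares gives $d/\Delta^2$ and confidence ellipsoids lead to $d^2/\Delta$ (Abbasi-Yadkori et al., 2011; Dekel et al., 2012). The rate $d/\Delta^{3/2}$ improves on both when $d\gg\Delta^{-1/2}$. We know of no earlier lower bounds for our problem.

The effect of adaptive designs on least squares was studied by Lai and Wei (1982). Khamaru et al. (2021) showed that adaptivity can inflate the normalized squared error of any estimator of one coordinate by a factor of order $d$. The closest construction to ours is that of Jin (2026) for linear bandits with adaptive action sets, where an action correlated with the unknown parameter is hidden among look-alikes. Jin also exploits the fact that repeated attacks reveal the directions in which a predictor is inaccurate. Both ideas have counterparts here, although our learner sees every label and has no need to explore. Trade-offs between two kinds of error go back to Helmbold et al. (2000) and Sayedi et al. (2010), and Edelman and Goel (2026) hide one distinguished block among many to prove lower bounds for abstention.

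Sections 2 to 4 give the notation, the model and the performance measure. Section 5 describes the learner, and Section 6 contains the main results. Section 7 treats constant costs, and Section 8 lists open problems. Three lemmas are proved in the appendix.

## 2. Notation

Instances are unit vectors in $\mathbb R^d$. A taxonomy $G$ is a forest on $\{1,\dots,N\}$. We write $\mathrm{PAR}(i)$ for the parent of $i$ and $\mathrm{ANC}(i)$ for its set of proper ancestors. The indicator of a predicate $\phi$ is $\{\phi\}$, and $a_+=\max\{a,0\}$. For multilabels $\hat y,v\in\{0,1\}^N$, let

$$\ell_i(\hat y,v)=\{\hat y_i\ne v_i\ \text{ and }\ \hat y_j=v_j\text{ for all }j\in\mathrm{ANC}(i)\}.$$

The H-loss with costs $c_i\ge0$ is $\sum_ic_i\ell_i$. Without subscripts, $c$ and $C$ denote positive absolute constants. We put $L=\ln(2T+1)$.

## 3. The data model

Each node $i$ has an unknown unit vector $u_i$. In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and observes the multilabel $V_t$. The learner may be randomized.

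Given everything that precedes it, $V_t$ is drawn from the roots downward with independent coins. If $i$ is a root or its parent has label 1, then $V_{i,t}=1$ with probability

$$p_i(x_t)=\frac{1+\Delta_{i,t}}2,\qquad \Delta_{i,t}=u_i^\top x_t.$$

Otherwise $V_{i,t}=0$. We write $\pi_{i,t}=\prod_{j\in\mathrm{ANC}(i)}p_j(x_t)$.

The instances come from a *source*. A *fixed* source is a deterministic sequence, as in CGZ. An *adaptive* source computes $x_t$ from $V_1,\dots,V_{t-1}$ and its own random bits. It does not see the predictions.

A *problem* is a pair consisting of parameters and a source. Worst cases are taken over such pairs, so the source may depend on the parameters. A problem *has margin* $\Delta$ if $|\Delta_{i,t}|\ge\Delta$ almost surely for all $i$ and $t$. Margin $0$ is no restriction.

## 4. Regret under unknown costs

Let $s_{i,t}=\{\Delta_{i,t}\ge0\}$. The reference classifier of CGZ predicts $y_{i,t}=s_{i,t}\prod_{j\in\mathrm{ANC}(i)}s_{j,t}$. Define

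$$\mathrm{reg}_{i,t}=\mathbb E\big[\ell_i(\hat y_t,V_t)-\ell_i(y_t,V_t)\big],\qquad R_i=\sum_{t=1}^T(\mathrm{reg}_{i,t})_+ .$$

Under a deterministic schedule $c_{i,t}\in[0,c_i]$, the cumulative H-loss regret is $\sum_{i,t}c_{i,t}\,\mathrm{reg}_{i,t}$. Its maximum over schedules is $\sum_ic_iR_i$. Hence the best guarantee of the form $\rho\sum_ic_i$ has

$$\rho=\inf_{\text{learners}}\ \sup_{\text{problems}}\ \max_iR_i .$$

We write $\rho_{\rm fix}$ and $\rho_{\rm ad}$ for this value over problems with margin $\Delta$ and fixed or adaptive sources.

At a root, $\mathrm{reg}_{i,t}=\mathbb E[|\Delta_{i,t}|\{\hat y_{i,t}\ne s_{i,t}\}]\ge0$. At other nodes it can be negative. Time-varying costs prevent a learner from offsetting bad rounds with gains made in rounds that may not matter to the user.

## 5. A cautious hierarchical algorithm

We keep the architecture of H-RLS. Each node runs a *node learner*, which casts a vote $\hat s_{i,t}\in\{0,1\}$. The prediction is $\hat y_{i,t}=\hat s_{i,t}\prod_{j\in\mathrm{ANC}(i)}\hat s_{j,t}$. A nonroot node keeps a round only if its parent's true label is 1. Otherwise it returns to the state it had before that round.

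We describe one node, numbering the rounds it keeps by $t=1,2,\dots$ and coding its labels as $Y_t\in\{-1,1\}$. It has a resolution $\theta\in(0,1]$ and a finite pool $\mathcal E$ of experts, with initial weights $W_e=1$. In round $t$, expert $e$ supplies a forecast $f_{e,t}\in[-1,1]$, and the pool supplies a tolerance $\alpha_t\ge0$.

> **Node learner, round $t$.**
>
> 1. Let $\phi_{e,t}(z)=\operatorname{sgn}(f_{e,t}-z)\,(|f_{e,t}-z|-\alpha_t)_+$.
> 2. Let $f_t$ be the smallest $z\in[-1,1]$ with $\sum_eW_e\phi_{e,t}(z)=0$.
> 3. Vote $\hat s_t=\{f_t\ge2\alpha_t+\theta/4\}$.
> 4. Observe $Y_t$ and multiply each $W_e$ by $1+\phi_{e,t}(f_t)(Y_t-f_t)/8$.

The multipliers lie in $[1/2,3/2]$. The sum in step 2 is continuous, nonnegative at $-1$ and nonpositive at $1$, so $f_t$ exists. This step is an instance of defensive forecasting (Vovk et al., 2005).

Our experts guess when least squares needs to be corrected, in the way that the experts of Ben-David et al. (2009) guess the mistakes of an on-line learner. Let

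$$A_t=I+\sum_{s<t}x_sx_s^\top,\qquad r_t=x_t^\top A_t^{-1}x_t .$$

An expert is a list of at most $J$ pairs (round, sign), with repetitions allowed. Thus $|\mathcal E|\le(2T+1)^J$. The expert starts from $w=0$. In round $t$, for each listed pair $(t,\pm)$, it makes the *correction*

$$w\leftarrow w\pm(\alpha_t/r_t)A_t^{-1}x_t .\tag{2}$$

It then forecasts $w^\top x_t$, clipped to $[-1,1]$. After seeing the label it makes the least squares update

$$w\leftarrow w+(Y_t-w^\top x_t)A_{t+1}^{-1}x_t .\tag{3}$$

We use three pools.

- **Pool F**, for fixed sources: $J=0$ and $\alpha_t^2=9Lr_t$.
- **Pool A$(\lambda)$**, with $\lambda\ge1$: $J=\lfloor7dL/\lambda\rfloor$ and $\alpha_t^2=\lambda r_t$.
- **Pool D**, which is dimension-free: $J=\lfloor256/\theta^2\rfloor$ and $\alpha_t=\theta/16$. Here (3) is omitted, and (2) uses $A_t=I$ and $r_t=1$.

## 6. Analysis

**Theorem 1** *Let $G$ be any taxonomy with at least one edge, and let $d\ge3$, $T\ge40^5$ and $0\le\Delta\le1/40$. With the convention $1/0=\infty$, put*

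$$F_{\rm fix}=\min\Big\{\frac d\Delta,\ \frac1{\Delta^4},\ \sqrt{dT},\ T^{4/5}\Big\},$$

$$F_{\rm ad}=\min\Big\{\frac{d^2}\Delta,\ \frac d{\Delta^{3/2}},\ \frac1{\Delta^4},\ d\sqrt T,\ d^{2/5}T^{3/5},\ T^{4/5}\Big\}.$$

*Then*

$$cF_{\rm fix}\le\rho_{\rm fix}\le CL^2F_{\rm fix},\qquad cF_{\rm ad}\le\rho_{\rm ad}\le CL^2F_{\rm ad}.$$

From now on, node 1 is a root and node 2 is one of its children.

**Theorem 2** *Let $0<\Delta\le1/40$, $d\le\Delta^{-2}$, $T\ge d^2/\Delta^2$ and $1\le\lambda\le cd$. Consider adaptive problems with margin $\Delta$. If a learner has $R_1\le\lambda d/\Delta$ on all of them, then on one of them*

$$R_2\ge \frac{c\,d}{\lambda\Delta^2}.$$

*Conversely, if also $\lambda\le\Delta^{-1/2}$, some learner guarantees $R_i\le CL^2\lambda d/\Delta$ at the roots and $R_i\le CL^2d/(\lambda\Delta^2)$ at all other nodes.*

Two comments precede the proofs.

**Remark 3** H-RLS, with labels coded as $\pm1$, lies at the end $\lambda\approx L$ of this trade-off. Its margin estimates $\hat\Delta_t$ at a node satisfy, on every sequence,

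$$\sum_t(\hat\Delta_t-Y_t)^2\le\sum_t(\Delta_t-Y_t)^2+1+dL,$$

where $\Delta_t$ is the true margin (Azoury and Warmuth, 2001; Vovk, 2001). Thus $\mathbb E\sum_t(\hat\Delta_t-\Delta_t)^2\le1+dL$, also for adaptive sources. A wrong vote implies $|\hat\Delta_t-\Delta_t|\ge|\Delta_t|$. Lemma 7 below then gives $O(dL/\Delta)$ at the roots and $O(dL/\Delta^2)$ elsewhere. In the range of Theorem 2, the second bound cannot be improved beyond logarithmic factors without worsening the first.

**Remark 4** The edge is essential. If all nodes are roots, pools A(1) and D give $\tilde O(\min\{d/\Delta,\Delta^{-3},\sqrt{dT},T^{3/4}\})$ even for adaptive sources; see the table in Section 6.2. The polynomial price of adaptivity, and the rates $\Delta^{-4}$ and $T^{4/5}$, therefore come from the hierarchy.

### 6.1 The lower bounds

We build a long series of instances that the root should accept, among which is hidden one that it should reject. The issue is how many such decoys fit in $b$ dimensions. A fixed source will fit $b$ of them, and an adaptive source order $b^2$.

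Fix $0<\theta\le1/40$ and put $n=\lfloor1/(1200\theta^2)\rfloor\ge1/(2400\theta^2)$. An *experiment* in $\mathbb R^b$ draws a hidden vector $h$ with $\|h\|\le1$ and then runs in phases. In phase $k$ it announces a unit vector $z_k$, followed by $n$ conditionally independent $\pm1$ labels with mean

$$\theta\,(2-4h^\top z_k)\in[-2\theta,6\theta].\tag{4}$$

Let $H_k$ be the record of the announced vectors and labels before phase $k$. The vector $z_k$ may depend on $h$, on $H_k$ and on fresh randomness.

A *$K$-scheme* consists of experiments $P_0,P_1,\dots,P_K$. Experiment $P_0$ has $K$ phases, all called *decoys*. For $k\ge1$, experiment $P_k$ has $k-1$ decoys followed by one *trap*. A decoy is *faulty* if $h^\top z>1/4$, and a trap is faulty if $h^\top z<3/4$. In the absence of faults, the mean (4) is at least $\theta$ on decoys and at most $-\theta$ on traps. We require two properties.

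- **(S1)** For $1\le k\le K$, the pair $(H_k,z_k)$ has the same law under $P_0$ and $P_k$.
- **(S2)** In each experiment, the probability that some phase is faulty is at most $1/8$.

**Lemma 5** *For every integer $K\ge1$ there are*

*(a) a $K$-scheme in dimension $K$ whose hidden and announced vectors are deterministic;*

*(b) a $K$-scheme in dimension $b=\lceil100\sqrt K\rceil$.*

**Proof.** For (a), let $z_1,\dots,z_K$ be an orthonormal basis. Take $h=0$ in $P_0$ and $h=z_k$ in $P_k$. All decoys have mean $2\theta$, and no phase is faulty.

For (b), let $U$ be the uniform law on the cube $\{\pm b^{-1/2}\}^b$. In every experiment, draw $h$ and the decoy vectors independently from $U$. By Hoeffding's inequality, some decoy is faulty with probability at most

$$Ke^{-b/32}\le10^{-4}\,b^2e^{-b/32}<1/16 .$$

To construct the trap of $P_k$, we first bound the mutual information $I(h;H_k)$. Let $Q$ be the law of a record with uniform vectors and independent labels of mean $2\theta$. For $\pm1$ variables with means $\mu$ and $\mu_0$, the Kullback–Leibler divergence is at most the $\chi^2$ divergence $(\mu-\mu_0)^2/(1-\mu_0^2)$. Since $\mathbb E(h^\top z)^2=1/b$ on a decoy,

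$$I(h;H_k)\le\mathbb E\,\mathrm{KL}(P_{H_k\mid h}\,\|\,Q)\le\frac{16Kn\theta^2}{(1-4\theta^2)\,b}\le2\cdot10^{-6}\,b .$$

We now use the transportation inequality of Marton (1986): every law $\nu$ on the cube has a coupling with $U$ whose expected Hamming distance is at most $\sqrt{b\,\mathrm{KL}(\nu\|U)/2}$. For each value of $H_k$, fix such a coupling, with $\nu$ the conditional law of $h$ given $H_k$. Draw $z_k$ from the conditional law of the second component, given that the first equals $h$.

Given $H_k$ alone, $z_k$ has law $U$, exactly as a decoy does. This proves (S1). By Jensen's inequality, the Hamming distance $D$ between $h$ and $z_k$ satisfies

$$\mathbb ED\le\sqrt{b\,I(h;H_k)/2}\le b/1000 .$$

As $h^\top z_k=1-2D/b$, the trap is faulty only if $D>b/8$. This has probability at most $1/125$, and (S2) follows. □

**Lemma 6** *Let $m,K\ge1$ be reals with $40m\theta^2\le1$ and $mK\le T\theta^2$. For any learner, let $\bar R_i$ be the supremum of $R_i$ over problems with margin $\theta$. Then, with $c_0=10^{-6}$,*

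$$\frac{\bar R_1}{\theta K}+\bar R_2\ \ge\ \frac{c_0\,m}{\theta^2}.\tag{5}$$

*This holds for fixed sources if $d\ge2+mK$, and for adaptive sources if $d\ge2+101\,m\sqrt K$.*

**Proof.** We take $m$ and $K$ to be integers and prove (5) with right side $mn/60$. Rounding down loses at most a factor 4, which $c_0$ absorbs. Use the appropriate scheme of Lemma 5, and call its dimension $b$.

*The problems.* Choose orthonormal vectors $\mathbf e_0,\mathbf e_*$, and $m$ mutually orthogonal $b$-dimensional subspaces orthogonal to both. Independently for $j=1,\dots,m$, let $\kappa_j$ be $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,K\}$. Draw a hidden vector $h_j$ in the $j$th subspace as in $P_{\kappa_j}$. Set

$$u_1=\sqrt2\,\theta\Big(2\mathbf e_0-4\sum_jh_j\Big)+\beta\,\mathbf e_*,\qquad u_i=\mathbf e_0\quad(i\ne1).$$

Since $8\theta^2+32m\theta^2\le1$, we can choose $\beta$ so that $\|u_1\|=1$.

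Time is divided into $m$ blocks of $Kn$ rounds; note that $mKn\le T$. In block $j$ the source runs $P_{\kappa_j}$ in the $j$th subspace. It realizes phase $k$ by showing $(\mathbf e_0+z_k)/\sqrt2$ for $n$ rounds. The root margin is then exactly (4), so the root labels serve as the labels of the experiment.

If a phase would be faulty, or if the experiment has ended, the source shows the *filler* $\mathbf e_0$ for the rest of the block. It also shows the filler after the last block.

Each value of $(\kappa_j,h_j)_{j\le m}$ defines a problem with margin $\theta$. With scheme (a), its source is fixed.

*The regret of a round.* On a decoy that is shown, predicting $\hat y_1=0$ adds at least $\theta$ to the root's regret. On a trap that is shown, the reference predicts $y_1=0$ and has no loss at node 2. A learner predicting $\hat y_1=1$ there has expected loss at node 2 at least

$$\frac{1-2\theta}2\cdot\frac{1-1/\sqrt2}2\ge\frac1{15}.$$

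On the filler, node 2 has margin 1. The reference again has no loss at that node, so the regret there is nonnegative.

*Indistinguishability.* Fix a block. The earlier blocks are independent of its randomness. Given the labels of node 1, the other labels on nonfiller instances have a known law. We may therefore regard both as part of the learner's random bits.

Imagine running this learner on the experiments themselves, with faulty phases left in place. Given $(h,H_k,z_k)$, Pinsker's inequality and (4) put the labels of phase $k$ within total variation distance $\sqrt{18n\theta^2}<1/8$ of fair coins. By (S1), the records of the first $k$ phases under $P_0$ and $P_k$ are thus within distance $1/4$. For each round $t$ of phase $k$,

$$P_0(\hat y_{1,t}=0)+P_k(\hat y_{1,t}=1)\ge3/4 .$$

On the event $\Omega$ that no phase is faulty, the imagined run coincides with the actual one. By (S2),

$$P_0(\hat y_{1,t}=0,\ \Omega)+P_k(\hat y_{1,t}=1,\ \Omega)\ge1/2 .\tag{6}$$

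*Summation.* Let $X_j$ be the regret of node 1 in block $j$. Let $Z_j$ be the regret of node 2 in the rounds allotted to phase $\kappa_j$, with value zero if $\kappa_j=0$. Average both over the random problem. Then

$$X_j\ge\frac\theta2\sum_k\sum_{t\in\text{phase }k}P_0(\hat y_{1,t}=0,\Omega),\qquad Z_j\ge\frac1{30K}\sum_k\sum_{t\in\text{phase }k}P_k(\hat y_{1,t}=1,\Omega).$$

By (6), $2X_j/(\theta K)+30Z_j\ge n/2$. In each problem, the rounds allotted to traps form a deterministic set. Hence $\sum_jZ_j\le\bar R_2$, and also $\sum_jX_j\le\bar R_1$. Summing over $j$ completes the proof. □

**Proof of the lower bounds in Theorem 1.** Let $M$ be the relevant one of

$$M_{\rm fix}(\theta)=\min\{d,\theta^{-3}\},\qquad M_{\rm ad}(\theta)=\min\{d^2,d\theta^{-1/2},\theta^{-3}\}.$$

The equation $M(\theta)=T\theta^2$ has a unique solution $\theta_T$. In the two cases it equals

$$\min\{\sqrt{d/T},\,T^{-1/5}\}\qquad\text{and}\qquad\min\{d/\sqrt T,\,(d/T)^{2/5},\,T^{-1/5}\}.$$

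Take $\theta=\max\{\Delta,\theta_T\}\le1/40$. With $F$ the relevant rate in Theorem 1,

$$F=M(\theta)/\theta,\qquad M(\theta)\le T\theta^2 .\tag{7}$$

A problem with margin $\theta$ also has margin $\Delta$. If $K\le1/\theta$, then (5) gives $\rho\ge c_0mK/(2\theta)$. By (7), it suffices to choose such a $K$, and an $m$, that meet the norm and dimension conditions of Lemma 6 and satisfy $cM(\theta)\le mK\le M(\theta)$.

For fixed sources, put $d'=d-2$ and take

$$K=\min\{d',1/\theta\},\qquad m=\min\{d'/K,\ 1/(40\theta^2)\}.$$

Then $mK=\min\{d',\theta^{-3}/40\}$.

For adaptive sources with $d\ge103$, put $d'=(d-2)/101$ and take

$$K=\min\{d'^2,1/\theta\},\qquad m=\min\{d'/\sqrt K,\ 1/(40\theta^2)\}.$$

Then $mK=\min\{d'^2,d'\theta^{-1/2},\theta^{-3}/40\}$. For $d<103$, use $\rho_{\rm ad}\ge\rho_{\rm fix}$ and $F_{\rm ad}\le103F_{\rm fix}$. □

**Proof of the lower bound in Theorem 2.** Put $\gamma=206/c_0$ and assume $1\le\lambda\le d/(103\gamma)$. Apply Lemma 6 with $\theta=\Delta$, $K=(\gamma\lambda)^2$ and $m=d/(103\gamma\lambda)$. Its conditions hold because $103\le d\le\Delta^{-2}$ and $mK\le d^2$. The right side of (5) equals $2d/(\gamma^2\lambda\Delta^2)$. By hypothesis, the first term on the left is at most half of this. □

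### 6.2 The matching upper bounds

A *one-node problem* is a process $(x_t,Y_t)_{t\le T}$ in which $Y_t\in\{-1,1\}$ has mean $\Delta_t=u^\top x_t$, given $x_t$ and the past. The past may include side information. For a node learner, define

$$\mathrm{ERR}=\mathbb E\sum_t|\Delta_t|\,\{\hat s_t\ne\{\Delta_t\ge0\}\},\qquad \mathrm{FP}=\mathbb E\sum_t\{\hat s_t=1,\ \Delta_t<0\}.$$

The next three lemmas are proved in the appendix. The first removes all dependence on the taxonomy, including its depth.

**Lemma 7** *Suppose a node learner has $\mathrm{ERR}\le a$ and $\mathrm{FP}\le a'$ on all one-node problems with margin $\Delta$. Then, on all problems with margin $\Delta$, its hierarchical version has $R_i\le a$ at the roots and $R_i\le a+20a'$ elsewhere. For fixed sources, the hypothesis is needed only for fixed sequences.*

Call an expert *valid* if $|f_{e,t}-\Delta_t|\le\alpha_t$ for all $t\le T$. Which experts are valid may depend on the whole run. Put $\Lambda=\ln(T|\mathcal E|)$ if $|\mathcal E|>1$, and $\Lambda=0$ otherwise.

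**Lemma 8** *Suppose that a valid expert exists with probability at least $1-1/T$, and that $\sum_t(\alpha_t-\theta/16)_+^2\le S$ always. Then*

$$\mathrm{FP}\le\frac{640\Lambda}{\theta^2}+2,\qquad \mathrm{ERR}\le\frac{320\Lambda+128S}\theta+2+\theta T .$$

*The term $\theta T$ can be dropped if the margin is at least $\theta$.*

**Lemma 9** *Pools* A$(\lambda)$ *and* D *each contain a valid expert with probability at least $1-1/T$. So does pool* F *on fixed sequences.*

**Proof of the upper bounds in Theorems 1 and 2.** We have $r_t\le1$ and $\sum_t\ln(1+r_t)=\ln\det A_{T+1}\le dL$, so $\sum_tr_t\le2dL$. Also $\Lambda\le2JL$, and pool D has $S=0$. Apart from the term $\theta T$, Lemmas 8 and 9 give the following bounds up to absolute constants.

| Pool | ERR | FP |
|---|---|---|
| F | $dL^2/\theta$ | $1$ |
| A$(8dL)$, where $J=0$ | $d^2L^2/\theta$ | $1$ |
| A$(\lambda)$ | $\lambda dL^2/\theta$ | $1+dL^2/(\lambda\theta^2)$ |
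| D | $L/\theta^3$ | $L/\theta^4$ |

For Theorem 1, take $\theta$ as in (7). If $\theta=\Delta$, the term $\theta T$ is absent. Otherwise $\theta=\theta_T$, and the term equals $F$. Choose the best applicable row, with $\lambda=\theta^{-1/2}$ in the third. Lemma 7 gives $\max_iR_i\le CL^2M(\theta)/\theta=CL^2F$.

For Theorem 2, use the third row with $\theta=\Delta$. □

**Remark 10** CGZ report that their argument does not extend to the symmetric difference loss $\sum_k\{\hat y_k\ne v_k\}$. On fixed sequences with margin $\Delta>0$, pool F with $\theta=\Delta$ covers this loss too.

The conditional regret at node $k$ is $(y_{k,t}-\hat y_{k,t})(2\pi_{k,t}p_k(x_t)-1)$. It is positive only if some $i\in\mathrm{ANC}(k)\cup\{k\}$ votes wrongly. With probability at least $1-1/T$, the single expert at node $i$ is within tolerance in all rounds, including discarded ones (see the proof of Lemma 9). Node $i$ then casts no false positive vote. When $y_{k,t}=1$, a false negative at $i$ costs at most $2\pi_{i,t}p_i(x_t)-1\le\pi_{i,t}\Delta_{i,t}$. As in the proof of Lemma 7, the expected sum of these costs is at most the bound on ERR. The total regret is therefore $O(\sum_i|\mathrm{SUB}(i)|\,dL^2/\Delta)$.

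## 7. Costs that are constant in time

Lemma 6 uses the cost schedule to single out the trap. The taxonomy can do this instead, if some categories are noiseless. In the *relaxed model* we replace $\|u_i\|=1$ by the conditions $\|u_i\|\le5$ and $|u_i^\top x_t|\le1$.

Let $\rho_{\rm const}$ be the infimum of the numbers $\rho$ for which some learner satisfies

$$\sum_ic_i\sum_t\mathrm{reg}_{i,t}\le\rho\sum_ic_i$$

for all nonnegative cost vectors and all adaptive problems with margin $\Delta$ in the relaxed model. The left side is the signed regret of CGZ, without positive parts.

**Theorem 11** *Let $\Delta>0$, $104\le d\le\Delta^{-1/2}$ and $T\ge\Delta^{-3}$. There is a tree of depth 3 with at most $d^2$ nodes on which*

$$c\,d^2/\Delta\le\rho_{\rm const}\le CL^2d^2/\Delta .$$

*Consequently, for $a<3/2$, no bound $\rho_{\rm const}\le d\,\Delta^{-a}\,\mathrm{polylog}(T)$ holds for all trees of depth 3.*

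**Proof.** Put $\theta=\Delta$, $g=\lfloor(d-2)/102\rfloor$ and $K=g^2\le1/\theta$. Use one block of scheme (b), in dimension $100g$, and index its phases by pairs $(k,l)\in\{1,\dots,g\}^2$. Take further orthonormal vectors $\mathbf e_0,\mathbf e_*,\mathbf a_1,\dots,\mathbf a_g,\mathbf b_1,\dots,\mathbf b_g$ orthogonal to the block.

In phase $(k,l)$, with announced vector $z$, show $(\mathbf e_0+z+\mathbf a_k+\mathbf b_l)/2$. The filler is $(\mathbf e_0+\sqrt3\,\mathbf e_*)/2$. The tree is as follows.

- The root has parameter $2\theta(2\mathbf e_0-4h)$. Its margin is (4) in the phases and $2\theta$ on the filler.
- The root has children $k=1,\dots,g$, with parameters $4\mathbf a_k-2\mathbf e_0$.
- Node $k$ has children $(k,l)$, $l=1,\dots,g$, with parameters $4\mathbf b_l-2\mathbf e_0$.
- Node $(k,l)$ has one child, a leaf with parameter $\mathbf e_0$ and margin $1/2$.

The nodes at depths 1 and 2 have margins $\pm1$, so the reference never incurs loss at them. Suppose the trap is phase $(k,l)$. The reference never accepts node $(k,l)$: it rejects the root on the trap, and on every other instance node $k$ or node $(k,l)$ has margin $-1$. It therefore has zero loss, in every round, at node $k$, at node $(k,l)$ and at the leaf below them. Give these three nodes cost 1 and all others cost 0.

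A learner that accepts the root on the trap has expected loss at least $\frac{1-2\theta}2\cdot\frac14\ge\frac1{15}$ on these three nodes. Given the root label and the phase, all other labels have a known law. The proof of Lemma 6 thus applies with $m=1$. For a learner with guarantee $\rho$, the cost vector supported on the root gives $X_1\le\rho$, and the cost vectors just described give $Z_1\le3\rho$. Hence

$$\frac{\rho}{\theta K}+3\rho\ge\frac n{60},$$

and $\rho\ge cK/\theta$. This is the lower bound. Taking $d=\lfloor\Delta^{-1/2}\rfloor$, $T=\lceil\Delta^{-3}\rceil$ and $\Delta\to0$ gives the last assertion.

For the upper bound, use the single expert with $J=0$ and $\alpha_t^2=32dLr_t$. In the proof of Lemma 9 the initial potential is now at most 25, so the right side of (9) becomes $31dL$. With probability at least $1-1/T$, no correction is needed. Lemma 8 is unchanged. In Lemma 7, use the trivial bound $\sum_j\omega_j\le3$. □

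## 8. Conclusions and open problems

We have determined, up to logarithmic factors, the best H-loss regret that a learner can guarantee for all cost schedules at once. The dependence of (1) on depth can be removed. In bounds linear in $d$, the factor $\Delta^{-2}$ can be reduced to $\Delta^{-1}$ for fixed instances, but only to $\Delta^{-3/2}$ for adaptive ones. The best dimension-free rate is $\Delta^{-4}$ in both cases.

We have not determined the rate when the costs are constant and the parameters also have unit norm. Our upper bounds apply to that case, but a learner may be able to do better by offsetting losses against earlier gains. A second question is computational. The learners attaining $d/\Delta$ and $d^2/\Delta$ run in polynomial time, while the one attaining $d/\Delta^{3/2}$ maintains exponentially many experts. We do not know whether this rate can be reached efficiently.

## Appendix

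In a one-node problem, write $\xi_t=Y_t-\Delta_t$. Given $x_t$ and the past, $\xi_t$ is centered and lies in an interval of length 2. By Hoeffding's lemma, if each $g_t$ is determined before $Y_t$ is drawn, then

$$\mathbb E\exp\Big(\sum_t\big(g_t\xi_t-g_t^2/2\big)\Big)\le1 .\tag{8}$$

### Proof of Lemma 7

The rounds kept by node $i$ form a one-node problem. Pad it to length $T$ with copies of $x_1$ carrying fresh labels, which can only increase ERR and FP. If the source is fixed, conditioning on all labels of the parent makes this a fixed sequence with independent labels.

Votes are cast before $V_t$ is drawn, and round $t$ is kept with conditional probability $\pi_{i,t}$. Therefore

$$\mathbb E\sum_t\pi_{i,t}|\Delta_{i,t}|\{\hat s_{i,t}\ne s_{i,t}\}\le a,\qquad \mathbb E\sum_t\pi_{i,t}\{\hat s_{i,t}>s_{i,t}\}\le a'.$$

This settles the roots. At a nonroot node $k$, the conditional expected loss is

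$$\hat y_{\mathrm{PAR}(k),t}\,\pi_{k,t}\Big(\frac{1-|\Delta_{k,t}|}2+|\Delta_{k,t}|\{\hat s_{k,t}\ne s_{k,t}\}\Big).$$

Subtracting the same expression for the reference bounds the conditional regret by the nonnegative quantity

$$\pi_{k,t}|\Delta_{k,t}|\{\hat s_{k,t}\ne s_{k,t}\}+\frac12\sum_{j\in\mathrm{ANC}(k)}\pi_{k,t}\{\hat s_{j,t}>s_{j,t}\}.$$

Rename the ancestors of $k$ as $1,2,\dots$, going upward from its parent. Put

$$\omega_j=\sup\Big\{\prod_{l\le j}p_l(x)\ :\ \|x\|=1,\ u_j^\top x<0\Big\}.$$

When $s_{j,t}=0$ we have $\pi_{k,t}\le\omega_j\pi_{j,t}$. Thus $R_k\le a+\frac{a'}2\sum_j\omega_j$, and it remains to show that $\sum_j\omega_j\le40$.

For unit vectors, $p_l(x)=1-\|u_l-x\|^2/4\le\exp(-\|u_l-x\|^2/4)$. Fix $\tau>0$ and let $I_\tau$ be the set of $j$ with $\omega_j>e^{-\tau}$. Each $j\in I_\tau$ has a unit vector $z_j$ with

$$\|u_j-z_j\|>\sqrt2,\qquad\sum_{l\le j}\|u_l-z_j\|^2\le4\tau .$$

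If $I_\tau$ is nonempty, let $z$ be the vector belonging to its largest element. For $j\in I_\tau$ with $j\ge32\tau$,

$$\|z-z_j\|^2\le\frac2j\sum_{l\le j}\big(\|u_l-z\|^2+\|u_l-z_j\|^2\big)\le\frac{16\tau}j\le\frac12,$$

and so $\|u_j-z\|^2\ge1/2$. Since $\sum_{j\in I_\tau}\|u_j-z\|^2\le4\tau$, there are at most $8\tau$ such indices. Hence $|I_\tau|\le40\tau$, and

$$\sum_j\omega_j=\int_0^\infty|I_\tau|\,e^{-\tau}\,d\tau\le40 .\qquad\square$$

### Proof of Lemma 8

Write $\phi_{e,t}$ for $\phi_{e,t}(f_t)$. Step 2 keeps the total weight equal to $|\mathcal E|$. We have $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, and $|Y_t-f_t|\le2$. Every expert therefore satisfies

$$\sum_t\phi_{e,t}(Y_t-f_t)\le8\ln|\mathcal E|+\frac12\sum_t\phi_{e,t}^2 .$$

Apply (8) with $g_t=-\phi_{e,t}/2$, followed by Markov's inequality and a union bound. With probability at least $1-1/T$, every expert also satisfies

$$-\sum_t\phi_{e,t}\xi_t\le2\ln(T|\mathcal E|)+\frac14\sum_t\phi_{e,t}^2 .$$

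Assume that this holds and that some expert $e$ is valid. The complementary event has probability at most $2/T$, so it contributes at most 2 to each of ERR and FP.

If $\phi_{e,t}>0$, validity gives $\Delta_t-f_t\ge f_{e,t}-\alpha_t-f_t=\phi_{e,t}$. The negative case is symmetric, so $\phi_{e,t}(\Delta_t-f_t)\ge\phi_{e,t}^2$. Adding the two displays yields $\sum_t\phi_{e,t}^2\le40\ln(T|\mathcal E|)$. If $|\mathcal E|=1$, step 2 gives $\phi_{e,t}=0$ directly. In both cases the quantities

$$\delta_t=(|\Delta_t-f_t|-2\alpha_t)_+\le|\phi_{e,t}|$$

satisfy $\sum_t\delta_t^2\le40\Lambda$.

On a false positive, $\delta_t\ge\theta/4+|\Delta_t|$. This implies both $1\le16\delta_t^2/\theta^2$ and $|\Delta_t|\le\delta_t^2/\theta$.

On a false negative with $\Delta_t\ge\theta$, put $\bar\alpha_t=(\alpha_t-\theta/16)_+$. Then

$$\Delta_t\le f_t+2\alpha_t+\delta_t\le4\bar\alpha_t+\theta/2+\delta_t .$$

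Hence $\Delta_t\le8\bar\alpha_t+2\delta_t$, and

$$\Delta_t\le\Delta_t^2/\theta\le(128\bar\alpha_t^2+8\delta_t^2)/\theta .$$

Each remaining false negative costs less than $\theta$, and there are none if the margin is at least $\theta$. Summing over $t$ proves the lemma. □

### Proof of Lemma 9

*Pool F.* The only expert has $w=A_t^{-1}\sum_{s<t}Y_sx_s$ in round $t$, so

$$w^\top x_t-\Delta_t=-u^\top A_t^{-1}x_t+\sum_{s<t}\xi_s\,x_s^\top A_t^{-1}x_t .$$

The first term has absolute value at most $\sqrt{r_t}$. The coefficients of the $\xi_s$ are deterministic, and their squares sum to at most $r_t$. By Hoeffding's inequality, the error exceeds $3\sqrt{Lr_t}$ with probability at most $2e^{-2L}\le T^{-2}$. Clipping does not increase the error, and a union bound over $t$ gives validity. The argument applies to any $T$ deterministic query points. After conditioning on the parent's labels, it therefore covers the rounds that a node discards as well.

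*Pool A$(\lambda)$.* Consider a process that knows $u$ and behaves like an expert with no limit on corrections. In round $t$, as long as $\varepsilon=(w-u)^\top x_t$ satisfies $|\varepsilon|>\alpha_t$, it applies (2) with sign $-\operatorname{sgn}\varepsilon$. Each correction reduces $|\varepsilon|$ by $\alpha_t$, so the loop ends with a forecast within tolerance. It suffices to show that, with probability at least $1-1/T$, the process makes at most $J$ corrections. Its run then coincides with that of an expert in the pool.

The potential $\Phi=(w-u)^\top A_t(w-u)$ starts at $\|u\|^2=1$. A correction changes it by

$$-2\alpha_t|\varepsilon|/r_t+\alpha_t^2/r_t\le-\alpha_t^2/r_t=-\lambda .$$

Let $\varepsilon_t$ be the error after the corrections of round $t$. Put

$$q_t=x_t^\top A_{t+1}^{-1}x_t=\frac{r_t}{1+r_t},\qquad g_t=(1-q_t)\varepsilon_t .$$

Update (3), together with the passage from $A_t$ to $A_{t+1}$, changes $\Phi$ by

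$$\begin{aligned}\varepsilon_t^2+2\varepsilon_t(\xi_t-\varepsilon_t)+q_t(\xi_t-\varepsilon_t)^2&=(1-q_t)(2\varepsilon_t\xi_t-\varepsilon_t^2)+q_t\xi_t^2\\&\le2g_t\xi_t-g_t^2+4\ln(1+r_t).\end{aligned}$$

Each $g_t$ is determined before $Y_t$ is drawn. By (8), $\sum_t(2g_t\xi_t-g_t^2)\le2\ln T$ with probability at least $1-1/T$. Since $\Phi\ge0$, on this event

$$\lambda\cdot(\text{number of corrections})\le1+2L+4dL\le7dL ,\tag{9}$$

as required.

*Pool D.* Use the same process with $\Phi=\|w-u\|^2$. There are no label updates, and each correction lowers $\Phi$ by at least $\theta^2/256$. There are therefore never more than $J$ corrections. □
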